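\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\reach}{reach}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
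\newcommand{\step}[2]{\emph{Step #1: #2.}\ }

\title{Sharp Terminal Displacement of Reverse Diffusions\\
under Realized Score-Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liao proved that an empirical reverse Ornstein--Uhlenbeck diffusion converges
to a training point if a contraction-weighted integral of the size of its
score error tends to zero. We study the critical scale, at which this
integral does not vanish. For every compactly supported target, in every
dimension and from every initial law, the distance to the support is almost
surely at most $K$ times the weighted integral realized along the path, up to
a term that vanishes at the terminal time. Here $K=1.1996\ldots$ solves
$K\tanh K=1$. The constant is attained for every empirical target with at
least two points: if $\Lambda$ is the minimal separation, an explicit Markov
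error whose weighted integral tends to $\Lambda/(2K)$ sends almost every
trajectory to the midpoint of a closest pair. If the upper limit of the
integral is smaller than $\Lambda/(2K)$, the trajectory selects one training
point and follows the linear response to the error. The worst-case
displacement therefore jumps at this threshold. The results hold for every
positive level $\nu$ of injected noise, with an explicit optimal constant
that is of order $\nu^{-1/2}$ as $\nu\downarrow0$. Optimality refers to the
realized integral and to its expectation, not to deterministic error
envelopes.
\end{abstract}

\section{Introduction}\label{sec:intro}

A diffusion model produces samples by running a reverse-time equation whose
drift contains a learned score \cite{ho2020,song2021}. With the exact score
and the exact initial law, the trajectory ends on the support of the target.
With a learned score it may end elsewhere, for instance between two modes
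\cite{aithal2024}. For empirical targets, Liao \cite{liao2026} identified a
quantity that controls this effect. It is a time integral of the size of the
score error, weighted by the contraction of the exact dynamics near a training
point, and is called the \emph{response}. If the response along the path
vanishes as the noising time $t$ decreases to zero, the path converges to a
training point \cite[Proposition~3.1]{liao2026}. Errors of order $t^{-1}$ are
critical, since their response need not vanish. Liao gives one family of such
errors that moves the endpoint, and does not classify the others
\cite[Proposition~2.11 and Remark~2.12]{liao2026}. We ask how far from the
support an arbitrary error with a given response can drive the trajectory.

As long as the trajectory stays near one training point, variation of
constants bounds its displacement by the response. One might expect the same
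bound globally, but it is false. Consider two training points at distance
$\Lambda$, and suppose that we want to hold the path near their midpoint.
Outside a thin layer around their bisector, cancelling the attraction of the
nearer point takes a response of $\Lambda/2$. Inside the layer the two
attractions partly cancel each other, but confining the path there takes work
against the noise. A layer of optimal width requires only the response
$\Lambda/(2K)$, where $K\tanh K=1$. The harder question is whether a junction
of many Voronoi cells in high dimension, or a non-atomic target, allows a
greater saving. We prove that it does not.

For an empirical target with minimal separation $\Lambda$, let $\beta$ be the
upper limit of the realized response. There are three regimes:
\begin{center}
\begin{tabular}{@{}p{0.29\linewidth}@{\hspace{0.04\linewidth}}p{0.30\linewidth}@{\hspace{0.04\linewidth}}p{0.31\linewidth}@{}}
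\multicolumn{1}{c}{$\beta=0$} &
\multicolumn{1}{c}{$0<\beta<\Lambda/(2K)$} &
\multicolumn{1}{c}{$\beta\ge\Lambda/(2K)$}\\[3pt]
{\raggedright Convergence to a training point \cite{liao2026}\par} &
{\raggedright One training point is selected; the displacement is at most
$\beta$\par} &
{\raggedright The displacement is at most $K\beta$; equality can occur at
$\beta=\Lambda/(2K)$\par}
\end{tabular}
\end{center}

We now describe the model. Let $\mu$ be a probability measure on $\R^d$ with
compact support $S$, and put $R\triangleq\max_{y\in S}|y|$. We call $\mu$
\emph{empirical} if it is uniform on $N\ge2$ distinct points
$y_1,\ldots,y_N$, and then write $\Lambda\triangleq\min_{i\ne j}|y_i-y_j|$.
With $\varphi_h$ the density of $\mathrm N(0,hI_d)$, the Ornstein--Uhlenbeck
marginals and the exact score are
\[
 w(x,t)\triangleq\int\varphi_{h_t}(x-a_ty)\,\mu(\mathrm dy),\qquad
 s\triangleq\nabla_x\log w,\qquad
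 a_t\triangleq e^{-t},\qquad h_t\triangleq1-e^{-2t}.
\]
Fix $T>0$ and a noise level $\nu>0$. On a filtered probability space
satisfying the usual conditions and carrying a $d$-dimensional Brownian motion
$B$, consider
\begin{equation}\label{eq:sde}
 \dd\widehat X_r
 =\Bigl[\widehat X_r+(1+\nu)\bigl(s(\widehat X_r,T-r)+e_r\bigr)\Bigr]\dd r
 +\sqrt{2\nu}\dd B_r,\qquad 0\le r<T.
\end{equation}
The process $e$ is the score error. The case $\nu=1$ is the standard reverse
diffusion studied in \cite{liao2026}, and $\nu=0$ would be the probability flow
ODE. We write $X_t\triangleq\widehat X_{T-t}$, so that generation ends as
$t\downarrow0$.

\begin{assumption}[Solution and score error]\label{ass:main}
The error $e$ is progressively measurable,
$\int_0^{T-\delta}|e_r|\dd r<\infty$ almost surely for every $\delta\in(0,T)$,
and $\widehat X$ is a continuous adapted solution of \eqref{eq:sde}. The law
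of $\widehat X_0$ is arbitrary.
\end{assumption}

The \emph{realized response} and the \emph{signed response} are
\begin{equation}\label{eq:response}
\begin{gathered}
 R_e(t)\triangleq\int_t^T\Gamma(t,\sigma)\,|e_{T-\sigma}|\dd\sigma,\qquad
 D_e(t)\triangleq\int_t^T\Gamma(t,\sigma)\,e_{T-\sigma}\dd\sigma,\\
 \Gamma(t,\sigma)\triangleq(1+\nu)\frac{a_t}{a_\sigma}
 \left(\frac{e^{2t}-1}{e^{2\sigma}-1}\right)^{(1+\nu)/2}.
\end{gathered}
\end{equation}
For $\nu=1$ the kernel is $2\sinh t/\sinh\sigma$, as in \cite{liao2026}, and
$R_e(t)\to0$ is equivalent to Liao's condition
$t\int_t^T|e_{T-\sigma}|\sigma^{-1}\dd\sigma\to0$.

\begin{theorem}[Sharp displacement, simplified form]\label{thm:intro}
Let $\nu=1$, and let $K=1.1996\ldots$ be the positive root of $K\tanh K=1$.
For every compactly supported target, under Assumption~\ref{ass:main},
\[
 \dist(X_t,S)\le K R_e(t)+o(1)\qquad\text{a.s. as }t\downarrow0.
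\]
For every empirical target there is a Markov error such that, from every
initial law, $\dist(X_t,S)\to\Lambda/2$ and $KR_e(t)\to\Lambda/2$ almost
surely.
\end{theorem}

Earlier results on terminal behavior mostly give conditions under which the
displacement is zero. Pidstrigach \cite[Theorem~2]{pidstrigach2022} obtains
support recovery when the Girsanov weights are uniformly integrable. Li et
al.\ \cite{li2025} show that a density concentrates on the data manifold if its
score is within $o(t^{-1})$ of the exact one. Alieva, Iyer, Novikov and Ryzhik
\cite[Theorem~1.1]{alieva2026} consider the heat-flow version of
\eqref{eq:sde} with $\nu\ge1$. For nondegenerate densities on compact
manifolds, they prove almost-sure convergence to the support under a pointwise
relative score error smaller than $\nu/(1+\nu)$. Their Lyapunov function, like
Liao's, is a function of time and of the density $w$. De Bortoli
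\cite{debortoli2022} bounds the Wasserstein error of a discretized sampler that
is stopped early. For a nonzero terminal displacement, the closest result that
we know is \cite[Proposition~2.11]{liao2026}. It treats a fixed-direction
error of size $\kappa/t$, with $\kappa<\Lambda/64$, that is switched on at a
suitably late time.

The special role of midpoints has also been noticed. Baptista et al.\
\cite{baptista2025} allow for limits on Voronoi boundaries in their analysis
of the empirical ODE. Ashiq et al.\ \cite{ashiq2026} show that injected noise
helps a sampler to leave the region around a midpoint. Our extremal example
gives the exact response that an error needs in order to prevent this escape.

Our contributions are as follows. First, Theorem~\ref{thm:main} bounds the
displacement by $K_\nu R_e$ for every compactly supported target and every
$\nu>0$, with no smallness condition on the error. The constant $K_\nu$ is
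explicit and depends neither on the target nor on the dimension. Second,
Theorem~\ref{thm:extremal} shows that $K_\nu$ cannot be lowered for any
empirical target. Together these results give the exact threshold
$\Lambda/(2K_\nu)$ below which every critical error acts through its linear
response (Corollary~\ref{cor:threshold}).

The proof of the upper bound starts from the stochastic-localization variables
\cite{eldan2013,montanari2023}, which are also used in \cite{liao2026}. We
rescale the path and differentiate its limit. At almost every time, all
support points nearest to the limit lie on one sphere, whose center is
determined by the velocity. The problem becomes that of holding a diffusion at
the center of this sphere with the least total effort. This is an ergodic
singular control problem. We borrow two standard ideas from that subject
\cite{hynd2012,karatzas1983}: lower bounds on the cost come from subsolutions
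with bounded gradient, and the optimal policy in one dimension is reflection at
a barrier determined by smooth fit. The new step is Lemma~\ref{lem:key}, which
constructs a subsolution in any dimension with the one-dimensional Lipschitz
constant. It adds the log-partition function in small portions and applies the
classical Lipschitz regularization \cite[Chapter~9]{rockafellar1998} after each
portion.

Section~\ref{sec:main} states the results in full. Section~\ref{sec:upper}
proves the displacement bound. Section~\ref{sec:extremal} constructs the
extremal errors and derives the corollaries. Section~\ref{sec:conclusion}
discusses what remains open, and Appendix~\ref{app:profile} analyzes the
one-dimensional profile that defines $K_\nu$.

\section{Main results}\label{sec:main}

Throughout, we put
\begin{equation}\label{eq:K}
 p\triangleq\frac{1+\nu}2,\qquad \theta\triangleq\frac{1+\nu}{\nu},\qquad
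 g(u)\triangleq\frac{\theta}{\cosh^\theta u}\int_0^u\cosh^\theta v\dd v,\qquad
 K_\nu\triangleq\max_{u\ge0}g(u).
\end{equation}
By Lemma~\ref{lem:profile}, the maximum is attained at a single point $u_*>0$,
and $K_\nu=\coth u_*>1$. The \emph{reach} of $S$ \cite{federer1959} is the
largest $\rho\in[0,\infty]$ such that every point at distance less than $\rho$
from $S$ has a unique nearest point in $S$. It equals $\Lambda/2$ for an
empirical target.

\begin{theorem}[Displacement bound]\label{thm:main}
Let $\mu$ have compact support $S$, let $\nu>0$, and suppose that
Assumption~\ref{ass:main} holds. The following statements hold almost surely.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item \emph{Errors of any size.}
\begin{equation}\label{eq:main}
 \limsup_{t\downarrow0}\bigl[\dist(X_t,S)-K_\nu R_e(t)\bigr]\le0.
\end{equation}
\item \emph{Errors below the reach.} If
$K_\nu\limsup_{t\downarrow0}R_e(t)<\reach(S)$, then \eqref{eq:main} holds with
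$1$ in place of $K_\nu$.
\end{enumerate}
\end{theorem}

\begin{remark}[Values of the constant]\label{rem:values}
For $\nu=1$ we have $g(u)=\tanh u+u/\cosh^2u$ and
$g'(u)=2(1-u\tanh u)/\cosh^2u$. Hence $K_1=u_*$ is the constant of
Theorem~\ref{thm:intro}. For $\nu=1/2$ we have $g=3\tanh-2\tanh^3$, so
$K_{1/2}=\sqrt2$. In general, Lemma~\ref{lem:profile} gives
\[
 \max\left\{1,\sqrt{\frac{1+\nu}{2\nu}}\right\}\le K_\nu\le
 \sqrt{\frac{1+\nu}{\nu}}.
\]
Thus $K_\nu\to1$ as $\nu\to\infty$, and $K_\nu\asymp\nu^{-1/2}$ as
$\nu\downarrow0$. No constant works for $\nu=0$: for the empirical target on
$\{-1,1\}$, the exact ODE started at $0$ stays there.
\end{remark}

The next theorem shows that \eqref{eq:main} is sharp for each empirical target
separately. We use the convention $1/\infty=0$.

\begin{theorem}[Extremal errors]\label{thm:extremal}
Let $\mu$ be empirical, let $\nu>0$, and let $x_*$ be the midpoint of two
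training points at distance $\Lambda$. Let $k:(0,T]\to[1,\infty)$ be
continuous, with $k(t)\to k_0\in(1,\infty]$ as $t\downarrow0$. There is a
gradient field $e(x,t)$, Lipschitz in $x$ uniformly for $t$ in compact subsets
of $(0,T]$, such that
\begin{equation}\label{eq:size}
 |e(x,t)|\le\frac{4R+\Lambda k(t)}{4\sinh t}
\end{equation}
and the following holds. From every initial law, the solution of
\eqref{eq:sde} with $e_r=e(\widehat X_r,T-r)$ almost surely satisfies
$X_t\to x_*$ as $t\downarrow0$, and
\begin{equation}\label{eq:extremal}
 \frac{\Lambda}{2K_\nu}\le\liminf_{t\downarrow0}R_e(t)
 \le\limsup_{t\downarrow0}R_e(t)\le\frac{\Lambda}{2K_\nu(1-1/k_0)}.
\end{equation}
\end{theorem}

Since $\dist(x_*,S)=\Lambda/2$, the choice $k_0=\infty$ gives equality in
\eqref{eq:main}. The function $k$ may diverge arbitrarily slowly. Constant
functions $k$ show that $K_\nu$ remains optimal among errors that are
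$O(t^{-1})$ uniformly in space. Theorem~\ref{thm:intro} is the case $\nu=1$ of
the two theorems.

\begin{corollary}[Exact threshold for the linear response]\label{cor:threshold}
Let $\mu$ be empirical, let $\nu>0$, and suppose that
Assumption~\ref{ass:main} holds. Almost surely on the event
\begin{equation}\label{eq:threshold}
 \limsup_{t\downarrow0}R_e(t)<\frac{\Lambda}{2K_\nu},
\end{equation}
there is an index $I$ such that $y_I$ is the unique training point nearest to
$X_t$ for all small $t$, and
\begin{equation}\label{eq:linear}
 X_t=y_I+D_e(t)+o(1)\qquad(t\downarrow0).
\end{equation}
In particular, on this event $X_t$ converges to a training point if and only
if $D_e(t)\to0$. There is an error with $R_e(t)\to\Lambda/(2K_\nu)$ for which
\eqref{eq:linear} almost surely fails for every index.
\end{corollary}

\begin{example}[A jump in the worst-case displacement]\label{ex:jump}
Let $\mu$ be empirical and $e_r=\kappa(T-r)^{-1}\xi$, with $\kappa\ge0$ and
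$|\xi|=1$. Formula~\eqref{eq:response-q} below gives $R_e(t)\to2\kappa$ and
$D_e(t)\to2\kappa\xi$. If $\kappa<\Lambda/(4K_\nu)$, then
$X_t\to y_I+2\kappa\xi$ almost surely. For $\nu=1$ this covers
$\kappa\le0.208\,\Lambda$ and needs no switching time, in contrast to
\cite[Proposition~2.11]{liao2026}.

Now consider all errors with $\limsup R_e\le\beta$ almost surely. The largest
possible value of $\limsup\dist(X_t,S)$ is exactly $\beta$ when
$\beta<\Lambda/(2K_\nu)$. At $\beta=\Lambda/(2K_\nu)$ it is exactly
$\Lambda/2=K_\nu\beta$.
\end{example}

The same constant governs errors that are controlled only on average under the
generated law, which is the setting of \cite[Corollary~3.2]{liao2026}.

\begin{corollary}[Mean displacement]\label{cor:mean}
Under the assumptions of Theorem~\ref{thm:main}, if $\E|X_T|<\infty$, then
\[
 \limsup_{t\downarrow0}\E\dist(X_t,S)\le
 K_\nu\limsup_{t\downarrow0}\int_t^T\Gamma(t,\sigma)\,\E|e_{T-\sigma}|\dd\sigma .
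\]
For every empirical target, $K_\nu$ is the smallest constant for which this
holds for all errors.
\end{corollary}

\begin{remark}[Scope of the conclusions]\label{rem:scope}
The bounds are asymptotic for a fixed target, and we give no rate. For
non-atomic targets, Theorem~\ref{thm:main} controls the distance to $S$ and
does not assert that $X_t$ converges. If $|e_r|\le E(T-r)$ for a deterministic
envelope $E$, the upper bounds hold with the response of $E$ in place of
$R_e$. We do not claim that they are sharp in that form. The extremal error
acts at times chosen by the path, and its response is smaller than that of its
spatial supremum.
\end{remark}

\section{Proof of the displacement bound}\label{sec:upper}

We first change variables and then construct the test functions. We apply them
to scaling limits of the path and integrate the resulting differential
inequality. From now on, $K=K_\nu$.

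\subsection{Change of variables and posterior concentration}\label{sec:change}

For $q>0$ and $x\in\R^d$, define the posterior and its mean by
\[
 \pi_{q,x}(\mathrm dy)\propto e^{-q|x-y|^2/2}\mu(\mathrm dy),\qquad
 m(q,x)\triangleq\int y\,\pi_{q,x}(\mathrm dy).
\]
Note that $|m|\le R$. We use the clock $q=q(t)\triangleq(e^{2t}-1)^{-1}$,
which increases from $q_0\triangleq q(T)$ to $\infty$ during generation, and
put
\[
 Y_q\triangleq\frac{X_t}{a_t},\qquad
 f_q\triangleq\frac{h_t}{a_t}\,e_{T-t}=2\sinh t\;e_{T-t},\qquad
 F(q)\triangleq\int_{q_0}^q|f_\zeta|\dd(\zeta^p).
\]
We have $s(X_t,t)=a_t(m(q,Y_q)-Y_q)/h_t$ and $\mathrm dq/\mathrm dr=2q/h_t$.
The process $W$ defined by $\mathrm dW_q=\sqrt{2q/h_t}\dd B_r$ is a Brownian
motion in the new clock, and \eqref{eq:sde} becomes
\begin{equation}\label{eq:Y}
 \dd Y_q=\frac pq\bigl[m(q,Y_q)-Y_q+f_q\bigr]\dd q+\frac{\sqrt\nu}{q}\dd W_q .
\end{equation}
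The same substitution in \eqref{eq:response} gives
\begin{equation}\label{eq:response-q}
 R_e(t)=a_tq^{-p}F(q),\qquad
 D_e(t)=a_tq^{-p}\int_{q_0}^qf_\zeta\dd(\zeta^p).
\end{equation}
Multiplying \eqref{eq:Y} by the integrating factor $q^p$, we obtain
\begin{equation}\label{eq:voc}
 q^pY_q=q_0^pY_{q_0}+\int_{q_0}^q\bigl[m(\zeta,Y_\zeta)+f_\zeta\bigr]\dd(\zeta^p)
 +\cN_q,\qquad
 \cN_q\triangleq\sqrt\nu\int_{q_0}^q\zeta^{p-1}\dd W_\zeta .
\end{equation}

We will repeatedly use a consequence of the Dambis--Dubins--Schwarz theorem
and the law of the iterated logarithm. If $M$ is a continuous local
martingale, then almost surely
\begin{equation}\label{eq:lil}
 \langle M\rangle_q=O(q^{\gamma})\text{ with }\gamma>0
 \quad\Longrightarrow\quad
 \sup_{\zeta\le q}|M_\zeta|=o(q^{\gamma'})\text{ for every }\gamma'>\gamma/2 .
\end{equation}
Each coordinate of $\cN$ has quadratic variation $q^\nu-q_0^\nu$, and
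$p>\nu/2$. Hence, almost surely,
\begin{equation}\label{eq:crude}
 \sup_{\zeta\le q}|\cN_\zeta|=o(q^p),\qquad
 \dist(Y_q,S)\le2R+q^{-p}F(q)+o(1).
\end{equation}

Let $\Pi(x)$ denote the set of points of $S$ nearest to $x$.

\begin{lemma}[Concentration on the nearest points]\label{lem:laplace}
If $A$ is open and $\Pi(x)\subset A$, there is $\delta>0$ such that
$\pi_{q,x'}(A^{\mathrm c})\to0$ as $q\to\infty$, uniformly for
$|x'-x|\le\delta$.
\end{lemma}

\begin{proof}
By compactness, there is $\delta>0$ such that $|x-y|\ge\dist(x,S)+4\delta$ for
all $y\in S\setminus A$. Let $y_0\in\Pi(x)$ and $|x'-x|\le\delta$. Then
$|x'-y|$ is at least $\dist(x,S)+3\delta$ on $S\setminus A$, and at most
$\dist(x,S)+2\delta$ on the ball $B(y_0,\delta)$. This ball has positive mass,
and $\pi_{q,x'}(A^{\mathrm c})\le e^{-5q\delta^2/2}/\mu(B(y_0,\delta))$.
\end{proof}

\subsection{Subsolutions with the optimal Lipschitz constant}\label{sec:key}

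The following deterministic lemma is the main step of the proof. The symbols
$\nabla$ and $\Delta$ refer to the variable $z$.

\begin{lemma}[Lipschitz subsolution]\label{lem:key}
Let $\ell,\eps>0$. Let $\Phi(q,z)$ be smooth on $\R\times\R^d$ and convex in
$z$. Suppose that $\nabla\Phi$ is Lipschitz on $\R\times\R^d$ and that
\[
 \Delta\Phi+|\nabla\Phi|^2\ge\ell^2,\qquad|\partial_q\Phi|\le\eps .
\]
Put $\cL\triangleq\theta^{-1}\Delta+\nabla\Phi\cdot\nabla$. Then there is a
smooth function $H$ on $\R\times\R^d$ with
\begin{equation}\label{eq:H}
 |\nabla H|\le K,\qquad|\partial_qH|\le\frac{\theta\eps}{\ell},\qquad
 \cL H\ge\ell-\eps .
\end{equation}
\end{lemma}

When $\Phi$ is the log-Laplace transform of a measure on the sphere of radius
$\ell$, the function $\theta\Phi/\ell$ is a subsolution with Lipschitz constant
$\theta$. For $\nu=1$ this would give the constant $2$. The proof lowers the
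constant to $K$ by replacing $\Phi$, one small portion at a time, with a
function of smaller slope.

We use Alexandrov's theorem in the following form
\cite[Sections~6.3--6.4]{evans1992}. A convex function has a second-order
Taylor expansion at almost every point. The Hessian in this expansion is the
density of the absolutely continuous part of the distributional Hessian, which
is a measure with values in the positive semidefinite matrices.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
We first construct a Lipschitz function that satisfies the first two bounds in
\eqref{eq:H} and $\cL H\ge\ell$ in the sense of distributions. For this purpose
we may take $\ell=1$. Indeed, if $\widetilde H$ works for
$\widetilde\Phi(q,z)=\Phi(q,z/\ell)$, then
$H(q,z)=\widetilde H(q,\ell z)/\ell$ works for $\Phi$. With $\ell=1$,
\begin{equation}\label{eq:LPhi}
 \cL\Phi\ge\theta^{-1}+(1-\theta^{-1})|\nabla\Phi|^2 .
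\end{equation}

\step{1}{Iterated Lipschitz regularization}
Let $G$, $\lambda$ and $\eta_*$ be as in Lemma~\ref{lem:profile}. Fix an
integer $L\ge1$. For $0\le j\le L$ put $\eta_j=j\eta_*/L$ and
$\gamma_j=G'(\eta_j)$, so that $\theta=\gamma_0>\cdots>\gamma_L=0$. Put
$\lambda_0=0$ and
\[
 \delta_j\triangleq\gamma_{j-1}-\gamma_j>0,\qquad
 \lambda_j\triangleq\lambda_{j-1}+\eta_j\delta_j,\qquad1\le j\le L.
\]
Since $\lambda(\eta_j)=\int_0^{\eta_j}\eta\,|G''(\eta)|\dd\eta$ and
$\sum_j\delta_j=\theta$, we have
$\lambda(\eta_j)\le\lambda_j\le\lambda(\eta_j)+\theta/L$. The identity
\eqref{eq:identity} and $\lambda(\eta_*)=K$ then give
\begin{equation}\label{eq:recursion}
 \eta_j\lambda_j+\gamma_j\bigl[\theta^{-1}+(1-\theta^{-1})\eta_j^2\bigr]\ge1,
 \qquad\lambda_L\le K+\theta/L .
\end{equation}
On the ball $\{|z|\le L\}$ define $P_0=0$ and
\begin{equation}\label{eq:Pj}
 P_j(q,z)\triangleq\min_{|z'|\le L}
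 \bigl\{P_{j-1}(q,z')+\delta_j\Phi(q,z')+\lambda_j|z-z'|\bigr\}.
\end{equation}
By induction, the expression in braces is jointly convex in $(z,z')$, so $P_j$
is convex in $z$. It is $\lambda_j$-Lipschitz in $z$ and
$\eps(\delta_1+\cdots+\delta_j)$-Lipschitz in $q$. The functions
$V_j\triangleq P_j+\gamma_j\Phi$ are also convex in $z$. The choice $z'=z$ in
\eqref{eq:Pj} shows that
\[
 \theta\Phi=V_0\ge V_1\ge\cdots\ge V_L=P_L .
\]

\step{2}{Each $V_j$ is a subsolution}
Fix $q$ and omit it from the notation. We claim that $\cL V_j\ge1$ almost
everywhere in the ball, with derivatives taken in the sense of Alexandrov. For
$j=0$ this follows from \eqref{eq:LPhi}. Suppose that it holds for $j-1$.

Almost every point of $\{V_j=V_{j-1}\}$ is a density point of this set at
which both functions have second-order expansions. The two expansions coincide
at such a point. Hence the claim holds almost everywhere on this set.

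Now let $z$ be an interior point at which $V_j(z)<V_{j-1}(z)$ and $P_j$ has a
second-order expansion. Then $P_j(z)<P_{j-1}(z)+\delta_j\Phi(z)$, so a
minimizer $z'$ in \eqref{eq:Pj} differs from $z$. Put
$\mathbf n=(z-z')/|z-z'|$. The function
$P_{j-1}(z')+\delta_j\Phi(z')+\lambda_j|\cdot-z'|$ touches $P_j$ from above at
$z$, which gives $\nabla P_j(z)=\lambda_j\mathbf n$. Moreover,
\[
 \delta_j\bigl(\Phi(z)-\Phi(z')\bigr)
 >\lambda_j|z-z'|-\bigl(P_{j-1}(z)-P_{j-1}(z')\bigr)
 \ge(\lambda_j-\lambda_{j-1})|z-z'|=\delta_j\eta_j|z-z'| .
\]
Since $\Phi$ is convex, it follows that
$|\nabla\Phi(z)|\ge\nabla\Phi(z)\cdot\mathbf n>\eta_j$. Using
$\Delta P_j(z)\ge0$, \eqref{eq:LPhi} and \eqref{eq:recursion}, we obtain
\[
 \cL V_j(z)\ge\lambda_j\nabla\Phi(z)\cdot\mathbf n+\gamma_j\cL\Phi(z)
 \ge\eta_j\lambda_j+\gamma_j\bigl[\theta^{-1}+(1-\theta^{-1})\eta_j^2\bigr]\ge1 .
\]
This proves the claim.

\step{3}{Passage to the limit and smoothing}
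The singular part of $\Delta P_L$ is nonnegative. Hence, for every $q$, we have
$\cL P_L\ge1$ in the sense of distributions on $\{|z|<L\}$. The function $P_L$
is $(K+\theta/L)$-Lipschitz in $z$ and $\theta\eps$-Lipschitz in $q$. By the
Arzel\`a--Ascoli theorem, $P_L-P_L(0,0)$ converges locally uniformly on
$\R\times\R^d$ along a sequence $L\to\infty$. The operator $\cL$ is linear with
smooth coefficients, so the inequality passes to the limit. This gives the
required Lipschitz function.

Return to general $\ell$, and convolve this function with a nonnegative
mollifier on $\R\times\R^d$ supported in a ball of radius $\delta$. The two
Lipschitz bounds are preserved. Exchanging the convolution with multiplication
by $\nabla\Phi$ produces an error of at most
$K\delta\operatorname{Lip}(\nabla\Phi)$. For small $\delta$, the convolution
therefore satisfies \eqref{eq:H}.
\end{proof}

\subsection{Scaling limits of the path}\label{sec:scaling}

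Fix a sample path that satisfies \eqref{eq:voc} and \eqref{eq:crude}. A
\emph{scaling limit} of the path is a pair of functions $x:(0,1]\to\R^d$ and
$\bar F:(0,1]\to[0,\infty)$ such that, for some sequence $Q_n\to\infty$,
\[
 Y_{\tau Q_n}\longrightarrow x(\tau),\qquad
 Q_n^{-p}F(\tau Q_n)\longrightarrow\bar F(\tau)
 \qquad\text{for every }\tau\in(0,1].
\]
The sequence may depend on the path. Take $q=\tau Q_n$ in \eqref{eq:voc} and
divide by $Q_n^p$. As a function of $\tau$, the integral term has total
variation at most $R+Q_n^{-p}F(Q_n)$, and the other terms on the right tend to
zero uniformly. By Helly's selection theorem, every sequence along which
$Q_n^{-p}F(Q_n)$ is bounded has a subsequence that yields a scaling limit. For
any scaling limit and $0<\tau<\tau'\le1$, equation \eqref{eq:voc} also gives
\begin{equation}\label{eq:increment}
 \limsup_{n\to\infty}\sup_{\sigma\in[\tau,\tau']}
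 \bigl|\sigma^pY_{\sigma Q_n}-\tau^px(\tau)\bigr|
 \le R(\tau'^{\,p}-\tau^p)+\bar F(\tau')-\bar F(\tau).
\end{equation}
Thus $x$, $\dist(x,S)$ and $\bar F$ have locally bounded variation and are
differentiable almost everywhere. We denote their derivatives by dots.

\begin{proposition}[Differential inequality]\label{prop:differential}
There is an event of probability one on which every scaling limit has the
following property. The function
$\omega(\tau)\triangleq\tau^p\dist(x(\tau),S)$ satisfies
$\dot\omega\le K\dot{\bar F}$ almost everywhere. Moreover,
$\dot\omega\le\dot{\bar F}$ at almost every $\tau$ for which $\Pi(x(\tau))$ is
a single point.
\end{proposition}

\begin{proof}
\step{1}{A countable family of test functions}
For $v,c\in\mathbb Q^d$, $\rho\in\mathbb Q$ and rational $\ell,\eps>0$,
consider the open set
\[
 A\triangleq\bigl\{y\in\R^d:\ |y-v|>\ell,\ \bigl||y-c|^2-\rho\bigr|<2\eps\bigr\}.
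\]
Whenever $\mu(A)>0$, put
\[
 \Phi(q,z)\triangleq\log\int_A
 \exp\Bigl(z\cdot(y-v)-\frac q2\bigl(|y-c|^2-\rho\bigr)\Bigr)\mu(\mathrm dy).
\]
This function is smooth and convex. Its derivatives are moments under the
probability measure on $A\cap S$ obtained by normalizing the integrand. In
particular, $\Delta\Phi+|\nabla\Phi|^2$ is the mean of $|y-v|^2$, and so is at
least $\ell^2$. Also $|\partial_q\Phi|\le\eps$, and the second derivatives of
$\Phi$ are covariances of bounded functions. Lemma~\ref{lem:key} therefore
provides a function $H$ satisfying \eqref{eq:H}.

Put $Z_q\triangleq q(Y_q-c)$. At $z=Z_q$ the exponent above equals
$-q|Y_q-y|^2/2$, up to a term that does not depend on $y$. Hence
$\nabla\Phi(q,Z_q)=m^A_q-v$, where $m^A_q$ is the mean of $\pi_{q,Y_q}$
conditioned on $A$. Writing $m_q=m(q,Y_q)$, we obtain from \eqref{eq:Y}
\[
\begin{gathered}
 \dd Z_q=\bigl[p\nabla\Phi(q,Z_q)+\Xi_q\bigr]\dd q+\sqrt\nu\dd W_q,\\
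 \Xi_q\triangleq pf_q+p(m_q-m_q^A)+(1-p)Y_q+pv-c .
\end{gathered}
\]
Since $\nu/2=p/\theta$, It\^o's formula gives
\[
 \dd H(q,Z_q)=\bigl[\partial_qH+p\,\cL H+\nabla H\cdot\Xi_q\bigr]\dd q+\dd M_q,
 \qquad\langle M\rangle_q\le\nu K^2q .
\]
We integrate and apply \eqref{eq:H} on both sides. For all $q_0\le q<q'$,
\begin{equation}\label{eq:ito}
 K|Z_{q'}-Z_q|\ge\Bigl[p(\ell-\eps)-\frac{2\theta\eps}{\ell}\Bigr](q'-q)
 -K\int_q^{q'}|\Xi_\zeta|\dd\zeta+M_{q'}-M_q .
\end{equation}
By \eqref{eq:lil}, $M_q=o(q)$ almost surely. We work on the event of
probability one on which \eqref{eq:voc} and \eqref{eq:crude} hold, and on which
\eqref{eq:ito} and $M_q=o(q)$ hold for all of the countably many parameters.
The rest of the proof is pathwise.

\step{2}{The nearest points lie on a sphere}
Fix a scaling limit and a time $\tau\in(0,1)$ at which $x$, $\dist(x,S)$ and
$\bar F$ are differentiable. Put
\[
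 x_0\triangleq x(\tau),\qquad
 v_*\triangleq x_0+\frac\tau p\,\dot x(\tau),\qquad
 c_*\triangleq x_0+\tau\dot x(\tau),\qquad
 b\triangleq\frac{\dot{\bar F}(\tau)}{p\tau^{p-1}} .
\]
Let $y\in\Pi(x_0)$. The function
$\sigma\mapsto|x(\sigma)-y|^2-\dist(x(\sigma),S)^2$ is nonnegative and
vanishes at $\tau$, so its derivative there is zero. Thus
$(x_0-y)\cdot\dot x(\tau)$ is the same for all $y\in\Pi(x_0)$. As $|x_0-y|$ is
also constant on $\Pi(x_0)$, so are
\[
 \ell_*\triangleq|y-v_*|\qquad\text{and}\qquad\rho_*\triangleq|y-c_*|^2 .
\]
Next, $\omega(\sigma)\le|\sigma^p(x(\sigma)-y)|$, with equality at
$\sigma=\tau$. The derivative of $\sigma^p(x(\sigma)-y)$ at $\tau$ is
$p\tau^{p-1}(v_*-y)$. Hence $\dot\omega(\tau)\le p\tau^{p-1}\ell_*$. It remains
to prove that $\ell_*\le Kb$, and that $\ell_*\le b$ if $\Pi(x_0)$ is a single
point.

\step{3}{The radius of the sphere}
Let $J=[\tau Q_n,\tau'Q_n]$ with $\tau<\tau'\le1$. In this step, limits and
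upper limits are taken first as $n\to\infty$ and then as $\tau'\downarrow\tau$.
By \eqref{eq:increment} and the definition of $F$,
\begin{equation}\label{eq:window}
 \limsup\,\sup_{q\in J}|Y_q-x_0|=0,\qquad
 \limsup\frac1{|J|}\int_J|f_q|\dd q\le b .
\end{equation}
If $\Pi(x_0)=\{y\}$, Lemma~\ref{lem:laplace} gives
$\limsup\sup_J|m_q-y|=0$. Equation \eqref{eq:voc} on $J$ then yields
\[
 \bigl|\tau'^{\,p}(x(\tau')-y)-\tau^p(x_0-y)\bigr|
 \le\bar F(\tau')-\bar F(\tau)+o(\tau'-\tau),
\]
and therefore $\ell_*\le b$.

In the general case we may assume $\ell_*>0$. Fix rationals
$\ell\in(0,\ell_*)$ and $\eps>0$. For rational $(v,c,\rho)$ close enough to
$(v_*,c_*,\rho_*)$, Step~2 shows that $\Pi(x_0)\subset A$. In particular
$\mu(A)>0$. Since $|m_q-m_q^A|\le2R\,\pi_{q,Y_q}(A^{\mathrm c})$,
Lemma~\ref{lem:laplace} and \eqref{eq:window} give
\[
 \limsup\frac1{|J|}\int_J|\Xi_q|\dd q\le pb+|(1-p)x_0+pv-c| .
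\]
Moreover, $(Z_{\tau'Q_n}-Z_{\tau Q_n})/|J|\to c_*-c$. For fixed $\tau'$, the
increment of $M$ over $J$ is $o(Q_n)$. Applying \eqref{eq:ito} on $J$ and
dividing by $|J|$, we obtain
\[
 K|c_*-c|\ge p(\ell-\eps)-\frac{2\theta\eps}{\ell}-Kpb-K|(1-p)x_0+pv-c| .
\]
Let $(v,c,\rho)\to(v_*,c_*,\rho_*)$, and note that $(1-p)x_0+pv_*=c_*$. Then
let $\eps\downarrow0$ and $\ell\uparrow\ell_*$. This gives $\ell_*\le Kb$.
\end{proof}

\subsection{Completion of the proof}\label{sec:completion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the event of Proposition~\ref{prop:differential}.

\step{1}{Integration of the differential inequality}
Let $C\ge1$, and suppose that a scaling limit satisfies
$\dot\omega\le C\dot{\bar F}$ almost everywhere. The limit need not be
absolutely continuous. However, $\omega(\tau)=\dist(\tau^px(\tau),\tau^pS)$,
so \eqref{eq:increment} gives
\[
 \omega(\tau')-\omega(\tau)\le2R(\tau'^{\,p}-\tau^p)+\bar F(\tau')-\bar F(\tau),
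 \qquad\tau<\tau' .
\]
Thus $\omega(\tau)-C\bar F(\tau)-2R\tau^p$ is nonincreasing. The increment of a
nonincreasing function is at most the integral of its derivative. It follows
that $\omega-C\bar F$ is nonincreasing as well. By \eqref{eq:crude},
$\omega(\tau)-C\bar F(\tau)\le2R\tau^p$. Letting $\tau\downarrow0$, we conclude
that
\begin{equation}\label{eq:integrated}
 \dist(x(1),S)\le C\bar F(1).
\end{equation}

\step{2}{Errors of any size}
We have $\dist(X_t,S)\le a_t\dist(Y_q,S)+(1-a_t)R$. In view of
\eqref{eq:response-q}, part (i) follows from
\begin{equation}\label{eq:goal}
 \limsup_{q\to\infty}\bigl[\dist(Y_q,S)-Cq^{-p}F(q)\bigr]\le0
\end{equation}
with $C=K$. Suppose instead that the bracket is at least $\delta>0$ along a
sequence $Q_n\to\infty$. Then \eqref{eq:crude} gives
$(K-1)Q_n^{-p}F(Q_n)\le2R+o(1)$. Since $K>1$, a subsequence yields a scaling
limit, and it satisfies $\dist(x(1),S)\ge K\bar F(1)+\delta$. This contradicts
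Proposition~\ref{prop:differential} and \eqref{eq:integrated}.

\step{3}{Errors below the reach}
Under the hypothesis of (ii), $q^{-p}F(q)$ is bounded, so every sequence
$Q_n\to\infty$ has a subsequence that yields a scaling limit. By Step~2,
$\limsup\dist(Y_q,S)<\reach(S)$. Hence $\Pi(x(\tau))$ is a single point for
every scaling limit and every $\tau$. Proposition~\ref{prop:differential} now
gives \eqref{eq:integrated} with $C=1$, and \eqref{eq:goal} follows with $C=1$.
\end{proof}

\section{Extremal errors and the critical threshold}\label{sec:extremal}

\subsection{Proof of Theorem~\ref{thm:extremal}: holding the path at a midpoint}

Write the closest pair as $y_\pm=x_*\pm\alpha\xi$, where $\alpha=\Lambda/2$ and
$|\xi|=1$. For any other training point $y$, the parallelogram law gives
\[
 2|y-x_*|^2+2\alpha^2=|y-y_+|^2+|y-y_-|^2\ge8\alpha^2 .
\]
Hence $\Pi(x_*)=\{y_+,y_-\}$ and $\dist(x_*,S)=\alpha$.

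\begin{proof}[Proof of Theorem~\ref{thm:extremal}]
\step{1}{The error field}
Let $s_2$ and $m_2$ be the score and the posterior mean for the uniform
measure on $\{y_+,y_-\}$. Put
$\chi(u)\triangleq\sgn(u)\min\{(|u|-u_*)_+,1\}$ and
\begin{equation}\label{eq:field}
 e(x,t)\triangleq s_2(x,t)-s(x,t)-\frac{\alpha k(t)}{2\sinh t}\,
 \chi\!\left(\frac{\alpha\,\xi\cdot(x-a_tx_*)}{2\sinh t}\right)\xi .
\end{equation}
The first two terms remove the attraction of the other training points. The
last term pushes the path back when it leaves a layer around the bisector. All
three terms are gradients. They are Lipschitz in $x$, locally uniformly in
$t$, because posterior covariances are bounded by $R^2$. Thus \eqref{eq:sde}
has a unique strong solution from every initial condition.

Put $U_q\triangleq\alpha q\,\xi\cdot(Y_q-x_*)$, and regard $k$ as a function of
$q$. Since $q/a_t=1/(2\sinh t)$,
\begin{equation}\label{eq:f}
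 f_q=(m_2-m)(q,Y_q)-\alpha k\chi(U_q)\,\xi,\qquad
 m_2(q,Y_q)=x_*+\alpha\tanh(U_q)\,\xi .
\end{equation}
The same formula at an arbitrary point gives $2\sinh t\,|e|\le2R+\alpha k$,
which is \eqref{eq:size}.

\step{2}{Convergence to the midpoint}
By \eqref{eq:voc} and \eqref{eq:f}, the process $V_q\triangleq q^p(Y_q-x_*)$
satisfies
\[
 V_q=V_{q_0}+\alpha\xi\int_{q_0}^q\bigl[\tanh U_\zeta-k\chi(U_\zeta)\bigr]
 \dd(\zeta^p)+\cN_q .
\]
By \eqref{eq:crude}, its component orthogonal to $\xi$ is $o(q^p)$. The
remaining component is $\xi\cdot V_q=q^{p-1}U_q/\alpha$. Given $q$, let $q'$ be
the last time in $[q_0,q]$ at which $|U|\le u_*+1$, with $q'=q_0$ if there is
no such time. On $(q',q]$ the process $U$ has constant sign. The integrand has
the opposite sign there, because $k\ge1$ and $|\chi(U)|=1$. Therefore
\[
 |\xi\cdot V_q|\le|V_{q_0}|+\frac{u_*+1}{\alpha}\max_{q_0\le\zeta\le q}\zeta^{p-1}
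 +2\sup_{\zeta\le q}|\cN_\zeta|=o(q^p).
\]
It follows that $Y_q\to x_*$ and $X_t\to x_*$ almost surely.
Theorem~\ref{thm:main} now gives the lower bound in \eqref{eq:extremal}.

\step{3}{The response}
By \eqref{eq:Y} and \eqref{eq:f},
\[
 \dd U_q=\Bigl[\frac{1-p}{q}U_q+p\alpha^2\bigl(\tanh U_q-k\chi(U_q)\bigr)\Bigr]\dd q
 +\alpha\sqrt\nu\,\xi\cdot\mathrm dW_q .
\]
Let $\Psi$ be the even function with $\Psi(0)=0$ and
$\Psi'(u)=g(\min\{u,u_*\})$ for $u\ge0$. It is nonnegative, and it is $C^2$
because $g$ is odd and $g'(u_*)=0$. The function $\Psi(u)-u\Psi'(u)$ is
bounded, since it is constant for $|u|\ge u_*$. By \eqref{eq:g-ode}, the
expression $\theta^{-1}\Psi''(u)+\Psi'(u)\tanh u$ equals $1$ for $|u|\le u_*$.
For $|u|>u_*$ it equals $K\tanh|u|=1+K(\tanh|u|-\tanh u_*)$. Consequently,
\[
 \theta^{-1}\Psi''+\Psi'\tanh\le1+K|\chi|,\qquad\Psi'\chi=K|\chi| .
\]
It\^o's formula now gives, with all functions evaluated at $U_q$,
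\[
 \dd\bigl(q^{p-1}\Psi\bigr)\le\alpha^2\bigl[1-K(k-1)|\chi|\bigr]\dd(q^p)
 +(p-1)q^{p-2}(\Psi-U_q\Psi')\dd q
 +\alpha\sqrt\nu\,q^{p-1}\Psi'\,\xi\cdot\mathrm dW_q .
\]
The integral of the second term is $o(q^p)$. The stochastic integral has
quadratic variation at most $\alpha^2K^2q^\nu$, so it is $o(q^p)$ by
\eqref{eq:lil}. Since $\Psi\ge0$, we obtain
\[
 \limsup_{q\to\infty}q^{-p}\int_{q_0}^q(k-1)|\chi(U_\zeta)|\dd(\zeta^p)\le\frac1K
 \qquad\text{a.s.}
\]
By Step~2 and Lemma~\ref{lem:laplace}, $(m_2-m)(q,Y_q)\to0$. Also
$(k-1)/k\to1-1/k_0$. Thus \eqref{eq:f} gives
$\limsup q^{-p}F(q)\le\alpha/[K(1-1/k_0)]$. By \eqref{eq:response-q}, this is
the upper bound in \eqref{eq:extremal}.
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
On the event \eqref{eq:threshold}, the bound \eqref{eq:goal} provides
$\rho<\Lambda/2$ such that $\dist(Y_q,S)\le\rho$ for all large $q$. The closed
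balls of radius $\rho$ around the training points are disjoint. By continuity,
$Y_q$ eventually stays in one of them, with center $y_I$. Since
$X_t-Y_q\to0$, the point $y_I$ is eventually the unique training point nearest
to $X_t$. For $x$ in this ball and $j\ne I$,
\[
 \pi_{q,x}(\{y_j\})\le\exp\Bigl(-\frac q2\bigl[(\Lambda-\rho)^2-\rho^2\bigr]\Bigr)
 \longrightarrow0 .
\]
Hence $m(q,Y_q)\to y_I$. Inserting this in \eqref{eq:voc} and using
\eqref{eq:response-q} and \eqref{eq:crude} proves \eqref{eq:linear}. The only
training point to which $X_t$ can converge is $y_I$, so the stated equivalence
follows.

For the last assertion, take the error of Theorem~\ref{thm:extremal} with
$k_0=\infty$. Since $|D_e|\le R_e$, for every $i$ we have
\[
 \liminf_{t\downarrow0}|X_t-y_i-D_e(t)|\ge\frac\Lambda2-\frac{\Lambda}{2K}>0
 \qquad\text{a.s.}\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
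By \eqref{eq:voc} and $K>1$,
\[
 \bigl(\dist(X_t,S)-KR_e(t)\bigr)_+\le3R+|Y_{q_0}|+q^{-p}|\cN_q| .
\]
The right side is uniformly integrable, because $Y_{q_0}$ is integrable and
$q^{-p}\cN_q$ is bounded in $L^2$. The left side tends to zero almost surely by
Theorem~\ref{thm:main}. Its expectation therefore tends to zero, and Tonelli's
theorem gives the inequality.

For optimality, apply Theorem~\ref{thm:extremal} with a constant $k>1$. Then
$R_e\le2R+k\Lambda/2$ by \eqref{eq:f} and \eqref{eq:response-q}. Fatou's lemma
and its reverse form give
\[
 \liminf_{t\downarrow0}\E\dist(X_t,S)\ge\frac\Lambda2,\qquad
 \limsup_{t\downarrow0}\E R_e(t)\le\frac{\Lambda}{2K(1-1/k)} .
\]
Any admissible constant is thus at least $K(1-1/k)$, and $k$ is arbitrary.
\end{proof}

\section{Conclusion and discussion}\label{sec:conclusion}

The contraction-weighted response describes the displacement near one training
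point. We have shown that it also bounds the terminal distance to an arbitrary
compact support, after multiplication by $K_\nu$. For empirical targets this
factor is unnecessary when the response stays below $\Lambda/(2K_\nu)$, and it
is needed in full at that value. A closest pair of training points is already
extremal, so more points, higher dimension and non-atomic geometry do not
increase the worst-case ratio. The ratio does depend on the injected noise. It
is about $1.2$ for the standard reverse diffusion and diverges in the limit of
the probability flow ODE.

Three questions are not settled here. The proof differentiates a scaling limit
and gives no rate in \eqref{eq:main}. Above the threshold, the largest
displacement for a given response depends on the geometry of the target, and we
only bound it by $K_\nu$ times the response. Finally, the extremal error acts
at the edge of a layer of width of order $t$, and our arguments do not show
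what constant applies to a sampler whose steps are too coarse to resolve that
layer.

\appendix
\section{The one-dimensional profile}\label{app:profile}

The function $g$ in \eqref{eq:K} is odd and solves
\begin{equation}\label{eq:g-ode}
 \theta^{-1}g'(u)+g(u)\tanh u=1,\qquad g(0)=0 .
\end{equation}

\begin{lemma}[Concavity and maximum of the profile]\label{lem:profile}
For $0\le\eta<1$, put $G(\eta)\triangleq g(\artanh\eta)$ and
$\lambda(\eta)\triangleq G(\eta)-\eta G'(\eta)$. Then $G'(0)=\theta$,
$\lambda(0)=0$, $\lambda'=-\eta G''$, and
\begin{equation}\label{eq:identity}
 \eta\lambda(\eta)+G'(\eta)\bigl[\theta^{-1}+(1-\theta^{-1})\eta^2\bigr]=1 .
\end{equation}
The derivative $G'$ has exactly one zero $\eta_*\in(0,1)$, and $G''<0$ on
$(0,\eta_*]$. The maximum of $g$ on $[0,\infty)$ is attained only at
$u_*=\artanh\eta_*$, and
\[
 K_\nu=G(\eta_*)=\lambda(\eta_*)=\frac1{\eta_*},\qquad
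 \frac\theta2\le K_\nu^2\le\theta .
\]
\end{lemma}

\begin{proof}
Equation \eqref{eq:g-ode} reads
\begin{equation}\label{eq:G-ode}
 (1-\eta^2)G'=\theta(1-\eta G),\qquad G(0)=0 .
\end{equation}
This gives $G'(0)=\theta$ and \eqref{eq:identity}. The formulas for
$\lambda(0)$ and $\lambda'$ follow from the definition. Differentiating
\eqref{eq:G-ode}, we obtain
\begin{equation}\label{eq:G2}
 (1-\eta^2)G''=-\theta\lambda-2(\theta-1)\eta G',\qquad
 \lambda'=\frac{\theta\eta}{1-\eta^2}\lambda+\frac{2(\theta-1)\eta^2}{1-\eta^2}G' .
\end{equation}
Let $[0,\eta_*)$ be the largest interval starting at $0$ on which $G'>0$.
Since $\theta>1$ and $\lambda(0)=0$, the second equation shows that $\lambda$
is positive and increasing on $(0,\eta_*)$. The first then gives
$G''\le-\theta\lambda/(1-\eta^2)<0$ there. If $\eta_*=1$, integration would
give $G'(\eta)\to-\infty$ as $\eta\uparrow1$, a contradiction. Hence
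$\eta_*<1$ and $G'(\eta_*)=0$.

At any zero of $G'$, equations \eqref{eq:G-ode} and \eqref{eq:G2} give
$\lambda=G=1/\eta$ and $G''<0$. Thus $G'$ is strictly decreasing near each of
its zeros, and it cannot have a second one. So $\eta_*$ is the unique
maximizer of $G$, and $K_\nu=1/\eta_*$.

Concavity on $[0,\eta_*]$ gives $K_\nu\le\theta\eta_*=\theta/K_\nu$. On the
same interval, \eqref{eq:G-ode} gives $G'(\eta)\ge\theta(1-\eta/\eta_*)$.
Integrating this bound yields $K_\nu\ge\theta\eta_*/2=\theta/(2K_\nu)$.
\end{proof}

\end{document}
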